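# Non-glassy phases around the Nishimori line in diluted multispin systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian inference on sparse random hypergraphs, with independent spins in any finite alphabet and $p$-spin weights bounded above and away from zero. We ask whether replica symmetry survives when the decoder uses the wrong model. Neither convexity nor gauge symmetry is assumed. We require two non-degeneracy conditions, which hold for generic stochastic block models and for any model with a little full-rank side information. At each regular density of observations, we prove that all decoders sufficiently close to the Bayesian one are exactly replica symmetric in the thermodynamic limit. Almost every density is regular along a suitable subsequence of system sizes, and along all sizes if the mutual information converges. When some of the side information is soft, we also identify the order parameter as the locally unique solution of the cavity equation, and determine the change in free energy caused by the mismatch.

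## 1 Introduction

Error-correcting codes [1] and community detection [2] lead to Gibbs measures in which quenched noise competes with order along a hidden configuration. When the decoder knows the model that produced the data, the system lies on the Nishimori line [3]. Gillin, Nishimori and Sherrington [4] studied the infinite-range Ising $p$-spin case. They showed that on this line the overlap is distributed like the magnetization, and concluded that the ferromagnet is not glassy there. Their replica calculation said more: the line runs through the interior of a non-glassy phase, and the Almeida–Thouless instability reaches it exactly at the spinodal.

The first observation is now a general theorem for slightly perturbed Bayesian posteriors [5–7]. The second matters because a decoder never knows the model exactly. Any mismatch destroys the Nishimori identities, and with them the usual argument against glassiness [8].

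Off the line, there are rigorous results for log-concave problems [9] and for infinite-range models governed by a Parisi formula [10–13]. For diluted spin glasses, replica symmetry is known at high temperature [14], and it is known to imply the belief propagation equations [15]. A recent preprint [16] proves the Mézard–Parisi formula for a class of even-arity Ising models. That formula does not cover general planted models or say where replica symmetry holds.

The purpose of this paper is to prove, for general non-degenerate diluted models, that the Nishimori line lies inside a replica symmetric phase wherever the mutual information has bounded curvature. The mechanism is the coincidence found in [4]: a spin glass instability on the line would force this curvature to diverge.

We define the models in §2 and describe their replica symmetric theory in §3. The results are stated in §4. In §5 we give the properties of the Nishimori line on which they rest. Concluding remarks follow, and the proofs occupy three appendices.

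## 2 Diluted multispin systems with a mean field term

Let $\Omega$ be a finite alphabet. We identify its elements with the unit vectors of $\mathbb R^\Omega$, and write $\Sigma$ for the simplex they span. For a vector or matrix $z$, let $[z]$ be the sum of its entries, and put $\hat z=z/[z]$. For configurations we write
$$n(\sigma)=\frac1N\sum_i\sigma_i,\qquad (w,w')_N=\frac1N\sum_i w_i\cdot w'_i,\qquad \|w\|_N^2=(w,w)_N .$$

A model consists of a strictly positive prior $P\in\Sigma$, a probability space $(Y,\rho)$ of labels, and measurable weights $\psi_y:\Omega^p\to[1/B,B]$, where $p\ge2$. Weights are extended multilinearly, and may ignore some of their arguments. A *clause* is $a=(y,i_1,\dots,i_p)$, with weight $\psi_a(\sigma)=\psi_y(\sigma_{i_1},\dots,\sigma_{i_p})$. The symbol $\operatorname{av}$ denotes an average over independent uniform sites and labels of law $\rho$.

The hidden spins $\tau_1,\dots,\tau_N$ are independent with law $P$. Given $\tau$, the data $\mathcal G_\alpha$ at density $\alpha>0$ form a Poisson process of clauses with intensity $\alpha N\psi_a(\tau)\operatorname{av}(da)$. We couple all densities by regarding $\alpha$ as time. The posterior is
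$$\mu(\sigma)\propto e^{-NV(n(\sigma))}\prod_iP(\sigma_i)\prod_{a\in\mathcal G_\alpha}\psi_a(\sigma),\qquad V(n)=\alpha\int\psi_y(n,\dots,n)\,d\rho. \tag{1}$$

A *decoder* is a triple $\theta=(\tilde\alpha,\tilde\psi,\tilde V)$ with $\tilde V\in C^2(\Sigma)$. Its Gibbs measure is
$$G(\sigma)=\frac1{Z_N(\theta)}\,e^{-N\tilde V(n(\sigma))}\prod_iP(\sigma_i)\prod_{a\in\mathcal G_{\tilde\alpha}}\tilde\psi_a(\sigma). \tag{2}$$
The data are still generated with $\psi$. The Nishimori point is $\theta_0=(\alpha,\psi,V)$, and
$$|\theta-\theta_0|=|\tilde\alpha-\alpha|+\sup|\tilde\psi-\psi|+\|\tilde V-V\|_{C^2}.$$
This allows a wrong temperature, a wrong channel, a wrong prior (a linear term in $\tilde V$), and an infinite-range $r$-spin ferromagnetic term as in [4].

We enlarge $B$ so that it also bounds nearby $\tilde\psi$. Attaching a uniform permutation of the arguments to each label changes neither (1) nor (2). We therefore assume that the law of $(\psi_y,\tilde\psi_y)$ is invariant under such permutations.

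Two conditions are assumed throughout.

**(A1)** The functions $y\mapsto\psi_y(x,P,\dots,P)$, for $x\in\Omega$, are distinct in $L^1(\rho)$.

**(A2)** If $[\xi]=0$, and $\psi_y(\xi,x_2,\dots,x_p)=0$ for almost all $y$ and all $x_2,\dots,x_p$, then $\xi=0$.

For example, take $p=2$, a single label, and a positive symmetric matrix $\psi$. This is the Poisson stochastic block model with any number of groups. The conditions hold if the groups have different mean degrees and $\psi$ is invertible, hence for almost every $\psi$.

They also hold for any model in which a positive fraction of the clauses involve a single spin, with weights spanning $\mathbb R^\Omega$. An example is a finite-rate Sourlas code on a noisy binary symmetric channel, if a small fraction of the message bits is sent as well. Models with an exact symmetry between spin values are excluded.

Let $\rho_1$ be the restriction of $\rho$ to the labels whose weight depends on exactly one argument. We regard such a weight as a vector in $\mathbb R^\Omega$. For our second theorem we need *soft side information*, which may be arbitrarily rare and weak.

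**(A3)** The image of $\rho_1$ under $y\mapsto\hat\psi_y$ has support with non-empty interior in $\Sigma$.

This condition implies (A1) and (A2).

## 3 The replica symmetric theory

For a measure $\nu$ on configurations, put
$$\Gamma(\nu)=\frac1{N^2}\sum_{i,j}\|\operatorname{Cov}_\nu(\sigma_i,\sigma_j)\|^2,$$
with the Frobenius norm. Replica symmetry means $\mathbb E\,\Gamma(G)\to0$. We have $\operatorname{Var}_\nu(w,\sigma)_N\le\|w\|_N^2\,\Gamma(\nu)^{1/2}$. Also, for any $m\in\Sigma^N$ and two replicas $\sigma,\sigma'$,
$$\operatorname{av}\big\|\langle\sigma_{i_1}\otimes\dots\otimes\sigma_{i_k}\rangle_\nu-m_{i_1}\otimes\dots\otimes m_{i_k}\big\|^2=\big\langle(\sigma,\sigma')_N^k-2(\sigma,m)_N^k+(m,m)_N^k\big\rangle_\nu. \tag{3}$$
So replica symmetry makes any fixed number of random spins asymptotically independent. The overlap distribution of a sample then tends to a single delta function.

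The order parameter is the empirical law $\pi_N^\theta$ of the pairs $(\tau_i,\langle\sigma_i\rangle_G)\in\Omega\times\Sigma$.

The cavity map $T_\theta$ acts on laws $\pi'$ on $\Omega\times\Sigma$ as follows. Draw $x_0$ from $P$. Draw a Poisson process of clauses $(y,(x_j,m_j)_{2\le j\le p})$ with intensity
$$\tilde\alpha p\,\psi_y(x_0,x_2,\dots,x_p)\,\rho(dy)\prod_j\pi'(dx_j,dm_j).$$
With $n=\int m\,d\pi'$, set
$$z(x)=P(x)\,e^{-\tilde V(n)-\nabla\tilde V(n)\cdot(x-n)}\prod_{\text{clauses}}\tilde\psi_y(x,m_2,\dots,m_p). \tag{4}$$
Then $T_\theta\pi'$ is the law of $(x_0,\hat z)$. This map is weakly continuous. The Bethe functional is
$$\mathcal B(\theta,\pi')=\mathbb E\log[z]-\tilde\alpha(p-1)\int\psi_y(x_1,\dots,x_p)\log\tilde\psi_y(m_1,\dots,m_p)\,d\rho\,d\pi'^{\otimes p}.$$

## 4 Full results

Let $Z_\alpha$ be the likelihood ratio of $\mathcal G_\alpha$ relative to the Poisson process of intensity $\alpha N\operatorname{av}(da)$, and put $f_N(\alpha)=N^{-1}\mathbb E\log Z_\alpha$. The mutual information per spin is a linear function of $\alpha$ minus $f_N$. Write $\eta_i=\langle\sigma_i\rangle_\mu$.

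Fix an infinite set $\mathcal N$ of sizes, along which all limits are taken. We call $\alpha$ *regular* if the law of $(\tau_1,\eta_1)$ converges to some $\pi$, and
$$\liminf_{h\downarrow0}\ \limsup_N\ \frac{f_N'(\alpha+h)-f_N'(\alpha-h)}h<\infty. \tag{5}$$

**Proposition 1.** *Every infinite set of sizes contains an infinite subset $\mathcal N$ for which almost every $\alpha$ is regular. If $f_N$ converges pointwise along all $N$, one may take $\mathcal N=\mathbb N$.*

**Theorem 1.** *Assume (A1) and (A2), and let $\alpha$ be regular. There is $\varepsilon>0$ such that every decoder with $|\theta-\theta_0|<\varepsilon$ satisfies*
$$\mathbb E\,\Gamma(G)\to0 .$$
*Moreover, $T_\theta\pi_N^\theta-\pi_N^\theta\to0$ weakly, in probability.*

The size $\varepsilon$ does not depend on $N$, so the mismatch may change the energy by an extensive amount.

**Theorem 2.** *Assume (A3), and let $\alpha$ be regular. There are $\varepsilon>0$ and a weak neighbourhood $\mathcal U$ of $\pi$ such that the following hold for $|\theta-\theta_0|<\varepsilon$.*

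*(a) The map $T_\theta$ has exactly one fixed point $\pi^\theta$ in $\mathcal U$, and $\pi_N^\theta\to\pi^\theta$ in probability.*

*(b) Let $\theta_t=(\alpha_t,\psi^t,V_t)$ be the line segment from $\theta_0$ to $\theta$, and let $n_t=\int m\,d\pi^{\theta_t}$. Then*
$$\frac1N\mathbb E\log\frac{Z_N(\theta)}{Z_N(\theta_0)}\to\int_0^1\!\Big\{\int\psi_y(x_1,\dots,x_p)\,\partial_t\big(\alpha_t\log\psi^t_y(m_1,\dots,m_p)\big)\,d\rho\,d(\pi^{\theta_t})^{\otimes p}-(\tilde V-V)(n_t)\Big\}dt .$$

*(c) If $\mathcal N=\mathbb N$, then $N^{-1}\mathbb E\log Z_N(\theta)\to\mathcal B(\theta,\pi^\theta)$.*

Theorem 1 is proved in Appendix B. Theorem 2 and Proposition 1 are proved in Appendix C.

## 5 Special features on the Nishimori line

From now on $\alpha$ is regular. The first feature is that replica symmetry on the line holds at an exponential scale, with no added perturbation.

**Proposition 2.** *For every $\delta>0$ there is $c>0$ such that, for large $N\in\mathcal N$ and with probability at least $1-e^{-cN}$, every probability measure $\nu\le e^{cN}\mu$ satisfies $\|\langle\sigma\rangle_\nu-\eta\|_N\le\delta$.*

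Chen and Issa [17] derived overlap concentration in mean from differentiability of the free energy in dense models. Here we need the exponential scale, because $G\le e^{C|\theta-\theta_0|N}\mu$ with high probability.

The second feature is the diluted counterpart of the coincidence in [4]. By Bayes' rule, $\pi(x,d\eta)=\eta(x)\bar\pi(d\eta)$, where $\bar\pi$ is the law of $\eta$. Draw $y$ from $\rho$ and $\eta,\eta_3,\dots,\eta_p$ from $\bar\pi$, all independently, and form the transfer matrix
$$M(x,x')=\eta(x)\,\psi_y(x,x',\eta_3,\dots,\eta_p).$$
Let $\Lambda_k$ be $(\alpha p(p-1))^k$ times the law of a product of $k$ independent such matrices. The column sums of such a product differ by a factor of at most $B^2$. Let $\operatorname{osc}M$ be the largest distance between two normalized columns of $M$. Then
$$\chi_k=\int[M]\,(\operatorname{osc}M)^2\,\Lambda_k(dM)$$
measures the contribution of distance $k$ to the spin glass susceptibility.

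**Proposition 3.** *We have $\pi_N^{\theta_0}\to\pi$ in probability, $T_{\theta_0}\pi=\pi$, and $\sum_k\chi_k<\infty$.*

Proposition 2 confines the states of a nearby decoder to a small ball. Proposition 3 makes their differences contract under the cavity equation, provided that different neighbours contribute incoherently. Coarse concentration followed by a cavity argument has been used for dense models [14, 18], and the contraction resembles robust reconstruction on trees [19].

The difficulty is the coherent fluctuations, which the $\chi_k$ do not control. We remove them with an identity in the spirit of stochastic stability [20]. For Theorem 2 we must also exclude a soft mode that violates Bayes' rule. We do this by showing that the response to a mismatch is bounded.

## 6 Conclusions

For non-degenerate diluted models, a glassy phase can approach the Nishimori line only at non-regular densities. With soft side information, the replica symmetric cavity method gives the exact order parameter and free energy difference throughout a neighbourhood of each regular point.

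Our neighbourhood is not explicit. We have not treated exact spin symmetries, hard constraints, or the existence of the limiting mutual information along all sizes. Condition (A3) serves only to show that $1$ is not an eigenvalue of the linearized cavity map. It would be interesting to remove it.

## Appendix A. Proofs for §5

We use two standard facts about a Poisson process $\mathcal G$ of finite intensity $\lambda$ [21], always conditionally on $\tau$. Let $\phi$ be bounded, and put
$$I=\sum_{a\in\mathcal G}\phi(a,\mathcal G-a)-\int\phi(a,\mathcal G)\,d\lambda .$$
The Mecke formula says $\mathbb EI=0$, and it can be iterated. Applying it twice gives
$$\mathbb EI^2=\mathbb E\int\phi^2d\lambda+\mathbb E\iint D_{a'}\phi(a,\mathcal G)\,D_a\phi(a',\mathcal G)\,d\lambda\,d\lambda, \tag{6}$$
where $D_a$ is the change on adding $a$ to $\mathcal G$.

We write *w.e.p.* for "with probability at least $1-e^{-cN}$ for large $N$". Every log partition function below is within $\delta N$ of its mean w.e.p. Indeed, each clause changes it by $O(1)$, and changing one $\tau_i$ changes its conditional mean given $\tau$ by $O(1)$. The bounded differences inequality and Poisson tail bounds then apply.

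### A.1 Adding a site

Up to $o(1)$ in total variation, the system of size $N+1$ is obtained from that of size $N$ by drawing $\tau_{N+1}$ and a *star*. This is a Poisson process of clauses $(y,N+1,i_2,\dots,i_p)$, with $i_j\le N$ and intensity
$$\tilde\alpha pN^{1-p}\psi_y(\tau_{N+1},\tau_{i_2},\dots,\tau_{i_p})\rho(dy).$$
To see this, note that the old intensities change by a factor $1+O(1/N)$ and have total mass $O(N)$. Clauses containing the new site twice have mass $O(1/N)$.

Compare the star with one having a Poisson number of clauses, with independent labels and independent uniform sites. On stars with $k$ clauses the density lies between $C^{-k-1}$ and $C^{k+1}$. It depends on the chosen sites only through their hidden spins.

Suppose that the old spins have a law with $\Gamma\to0$ and means $m_i$. By §3, the weight of $\sigma_{N+1}=x$ is then (4), with $n=\operatorname{av}m_i$, up to $o(1)$. The mean at a random old site changes by $o(1)$.

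Suppose in particular that $\mathbb E\Gamma(G)\to0$. For continuous $f$ and $H$, exchangeability gives
$$\mathbb E\big[\big(f(\tau_{N+1},\langle\sigma_{N+1}\rangle)-\pi^\theta_{N+1}(f)\big)H(\pi^\theta_{N+1})\big]=0 .$$
Taking $H(\pi')=T_\theta\pi'(f)-\pi'(f)$, we obtain
$$\mathbb E\Gamma(G)\to0\quad\Longrightarrow\quad T_\theta\pi_N^\theta-\pi_N^\theta\to0\ \text{ in probability}. \tag{7}$$

### A.2 Proof of Proposition 2

Of the two regularity conditions, only (5) is used here. Let $b_t(a)=\langle\psi_a\rangle_t$ be the posterior mean at density $t$. The process $\log Z_t$ jumps by $\log b_{t-}(a)$ when $a$ arrives, and has drift $-N\operatorname{av}(b_t-1)$. Define the score
$$J(b)=\operatorname{av}\big(\psi_a(\tau)\log b(a)-b(a)+1\big).$$
Given $\tau$, the process $\log Z_t-N\int_0^tJ(b_s)ds$ is a martingale with bounded jumps occurring at rate $O(N)$. It is therefore smaller than any fixed multiple of $N$, w.e.p. Taking expectations gives
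$$f_N'(t)=\mathbb E\operatorname{av}(b_t\log b_t-b_t+1). \tag{8}$$
This is bounded, and it is non-decreasing by Jensen's inequality. Given a small $\delta$, choose $h$ so that $f_N'(\alpha+h)-f_N'(\alpha-h)\le\delta$ for large $N$.

*The past gives a good predictor.* Put $\bar b=h^{-1}\int_{\alpha-h}^\alpha b_t\,dt$. By concavity of $J$ and concentration of $\log Z$, w.e.p.
$$J(\bar b)\ge\frac{\log Z_\alpha-\log Z_{\alpha-h}}{Nh}-\delta\ge f_N'(\alpha)-3\delta .$$

*The future forbids a better one.* Let $b$ take values in $[1/2B,2B]$, and depend only on $\mathcal G_\alpha$ and independent randomness. Put
$$W=e^{-hN\operatorname{av}(b-1)}\prod_{a\in\mathcal G_{\alpha+h}\setminus\mathcal G_\alpha}b(a).$$
Both $W$ and $Z_{\alpha+h}/Z_\alpha$ are probability densities for the new clauses, and the second is the true conditional one. Hence $\mathbb E[WZ_\alpha/Z_{\alpha+h}]=1$. We apply Markov's inequality, as in Barron's coding bound [22], together with concentration of $\log W$ around $hNJ(b)$. This gives $J(b)\le f_N'(\alpha)+4\delta$ w.e.p., with an exponent independent of $b$.

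Take $b=\bar b(1\pm\sqrt\delta\,w)$, where $|w|\le1$ is any randomized function of the data and the clause. Since $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$, w.e.p.
$$\big|\operatorname{av}\,w(a)\big(\psi_a(\tau)-\bar b(a)\big)\big|\le(7+B)\sqrt\delta. \tag{9}$$

*From clauses to spins.* By (A1), there is a finite partition $(Y_l)$ of $Y$ for which the vectors $\big(\alpha\int_{Y_l}\psi_y(x,P,\dots,P)d\rho\big)_l$, $x\in\Omega$, are distinct. The product Poisson laws with these means are linearly independent, as their generating functions show.

For each site $i$, count the clauses with first site $i$ and label in $Y_l$. By linear independence, there are bounded functions $\omega^x(i)$ of these counts whose mean, given $\tau_i=x'$, tends to $\mathbf 1_{x=x'}/P(x)$. The counts at different sites are independent given $\tau$. Therefore, w.e.p.,
$$\|\operatorname{av}\omega^x(i)\tau_i-x\|\le\delta. \tag{10}$$

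By (A2), there are bounded vectors $\gamma_0$ and $\gamma(y,x_2,\dots,x_p)$ such that, for all $x\in\Omega$,
$$x=\gamma_0+\int\sum_{x_2,\dots,x_p}\gamma(y,x_2,\dots,x_p)\,\psi_y(x,x_2,\dots,x_p)\,d\rho .$$
Given bounded vectors $w_i$ that are randomized functions of the data, apply (9) to a constant multiple of
$$w(a)=\sum_{x_2,\dots,x_p}w_{i_1}\cdot\gamma(y,x_2,\dots,x_p)\prod_{j\ge2}\omega^{x_j}(i_j).$$
We can write $\operatorname{av}w(a)\bar b(a)=(w,e-\gamma_0)_N$, where the vectors $e_i$ depend only on the data and are bounded independently of $\delta$. By (10), we obtain $|(w,\tau-e)_N|\le C\sqrt\delta$ w.e.p.

Now let $w=\sigma-e$, with $\sigma$ drawn from $\mu$. Given the data, $\tau$ is a second independent sample from $\mu$. By Markov's inequality, w.e.p.
$$\mu^{\otimes2}\big\{(\sigma-e,\sigma'-e)_N>C\sqrt\delta\big\}\le e^{-c'N}.$$
For $\nu\le e^{c'N/4}\mu$, integration against $\nu^{\otimes2}$ gives $\|\langle\sigma\rangle_\nu-e\|_N^2\le C\sqrt\delta+o(1)$. This includes $\nu=\mu$. The triangle inequality, with $\delta$ renamed, completes the proof. ∎

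Two consequences will be used.

First, condition $\mu$ on a half-space $\{(w,\sigma-\eta)_N>\delta\}$ with $\|w\|_N\le1$. The proposition shows that every such half-space has mass less than $e^{-cN}$. By (3), under any $\nu\le e^{cN/2}\mu$, the law of $k$ random spins is within $O_k(\sqrt\delta)$ of $\eta_{i_1}\otimes\dots\otimes\eta_{i_k}$ on average. In particular, $\mathbb E\Gamma(\mu)\to0$.

Second, adding or deleting a site of degree $k$ changes the weights by a factor of at most $C^{k+1}$. So the posterior means at a random other site change by $o(1)$.

### A.3 Proof of Proposition 3

Fix $x\in\Omega$, a positive vector $\varphi$, and a small $s>0$. Visit $\lfloor sN\rfloor$ independent uniform sites in turn, and multiply the Gibbs weight by $\varphi(\sigma_i)$ whenever $\tau_i=x$. All the intermediate measures satisfy Proposition 2. By the martingale law of large numbers, the log partition function changes by
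$$sN\big(\operatorname{av}\mathbf 1_{\tau_i=x}\log(\eta_i\cdot\varphi)+O(\delta)\big)+o(N),$$
where $\delta\to0$ with $s$.

This change is concentrated, so the displayed average has vanishing fluctuations. Expanding in $\varphi$ shows that such averages determine all moments of the empirical law. Hence $\pi_N^{\theta_0}\to\pi$. Then (7) gives $T_{\theta_0}\pi=\pi$. In particular, $\eta$ is strictly positive $\bar\pi$-almost surely.

By (10), $\mathbb E[\omega^x(1)\eta_1]\to x$. So the support of $\bar\pi$ spans $\mathbb R^\Omega$. Together with (A2), this gives
$$\int\psi_y(\xi,\eta_2,\dots,\eta_p)^2\,d\rho\,d\bar\pi^{\otimes(p-1)}\ge c\|\xi\|^2\qquad\text{whenever }[\xi]=0. \tag{11}$$

In the filtration of the data, $b_t(a)$ is a martingale. It jumps by $\operatorname{Cov}_t(\psi_a,\psi_{a'})/b_t(a')$ at rate $Nb_t(a')\operatorname{av}(da')$. The function of $b_t$ in (8) has second derivative at least $1/B$. Therefore
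$$f_N'(\alpha+h)-f_N'(\alpha)\ge\frac1{2B^2}\int_\alpha^{\alpha+h}N\,\mathbb E\operatorname{av}\operatorname{Cov}_t(\psi_a,\psi_{a'})^2\,dt. \tag{12}$$

Fix $K$. Keep only the terms in which the first sites of $a$ and $a'$ are joined by a simple path of $k\le K$ clauses. We may sum over paths instead of endpoints. Two such paths with the same endpoints create a short cycle, and these contribute $O_K(1/N)$.

By the Mecke formula, the path may be added to $\mathcal G_t$ at independent uniform sites, with weight $(tp(p-1))^k\prod\psi_a(\tau)$. With high probability, the posterior at density $t$ is at most $e^{ChN}\mu$. So, as $N\to\infty$ and then $h\to0$, the spins involved become independent with means $\eta_i$ before the path is added.

We sum over the hidden spins using $\pi(x,d\eta)=\eta(x)\bar\pi(d\eta)$. The contribution of length $k$ to the integrand of (12) then tends to
$$\int[M\eta]\;\mathbb E(u^{\mathsf T}Qu')^2\;\Lambda_k(dM)\,\bar\pi(d\eta).$$
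Here $u,u'$ are independent copies of $\psi_y(\cdot,\eta_2,\dots,\eta_p)$. The matrix $Q$ is the covariance between the two end spins, whose joint law is $M(x,x')\eta(x')/[M\eta]$.

The rows and columns of $Q$ sum to zero, so (11) gives $\mathbb E(u^{\mathsf T}Qu')^2\ge c^2\|Q\|^2$. Column $x'$ of $Q$ is the probability of $x'$ times the difference between the normalized column $x'$ of $M$ and a common vector. Thus
$$\|Q\|\ge\tfrac12B^{-2}\min_x\eta(x)\operatorname{osc}M .$$
Also $[M\eta]\ge c[M]$. The contribution is therefore at least $c'\chi_k$, with $c'$ independent of $k$. By (5) and (12), the sums $\sum_{k\le K}\chi_k$ are bounded uniformly in $K$. ∎

## Appendix B. Replica symmetry close to the Nishimori line

Take any sequence of decoders $\theta\to\theta_0$. By (7), it suffices to show that $\mathbb E\Gamma(G)\to0$ for all $\theta$ far enough along the sequence. We write $\epsilon$ for numbers independent of $N$ that tend to zero along the sequence. The symbol $o(1)$ refers to $N\to\infty$ at fixed $\theta$.

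### B.1 Decomposition into states

We use pinning [5, 23]. Choose a list $U$ of independent uniform sites, with length uniform in $\{0,\dots,\lfloor\sqrt N\rfloor-1\}$. A *state* $u$ is a value of $\sigma_U$, drawn from $G$. Let $G_u$ be the conditional measure and $m_i(u)$ its means.

Revealing one more random spin increases the mean of $\|m(u)\|_N^2\le1$ by at least the mean of $\Gamma(G_u)$. Hence $\mathbb E\Gamma(G_u)\le1/\lfloor\sqrt N\rfloor$.

Outside a set of states of total weight $1/N$, we have $G_u\le e^{o(N)}G$. Proposition 2 then gives
$$\|m(u)-\eta\|_N\le\epsilon\quad\text{with probability }1-o(1). \tag{13}$$

For two independent states $u,u'$, let $\Delta$ denote the value of a quantity at $u$ minus its value at $u'$. Put
$$d=\|\Delta m\|_N^2,\qquad D=\mathbb E\,d .$$
By the law of total covariance, it suffices to prove $D\to0$. We call a quantity *negligible* if its absolute value is at most $\epsilon D+o(1)$. We shall show that $D$ itself is negligible.

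### B.2 Freezing the coefficients

Call $\zeta_i=(\tau_i,\eta_i)$ the *type* of site $i$. Add a star with $k$ clauses. Its *inputs* are the means $m_j(u)$ at its $k(p-1)$ old sites, together with $m_0(u)=\operatorname{av}m_i(u)$. We put $\eta_0=P$.

Let $z(u)$ be given by (4) with these inputs, and let $\bar z=\mathbb E_uz(u)$. Apply A.1 within each state. Up to $o(1)$:

- the weight of $u$ is multiplied by $w(u)=[z(u)]/[\bar z]$;
- the new spin has mean $m_*(u)=\hat z(u)$ in that state;
- the old means $m_i(u)$ are unchanged.

We treat the sites of the star as independent and uniform, and absorb its density into the coefficients.

Differences such as $\Delta z$ and $\Delta m_*$ will be expanded by changing one input at a time. The resulting coefficients are bounded by $C^{k+1}$. For each $k$, they are uniformly continuous in the parameters, the inputs at $u$ and $u'$, and $\bar z$.

To *freeze* a set $I$ of inputs is to replace $m_j(\cdot)$ by the constant $\eta_j$ for $j\in I$, and $\theta$ by $\theta_0$. This changes a coefficient by at most a modulus of continuity evaluated at
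$$\epsilon+\sum_{j\in I}\big(\|m_j(u)-\eta_j\|+\|m_j(u')-\eta_j\|+\mathbb E_{u''}\|m_j(u'')-\eta_j\|\big).$$
By (13) and the Poisson tail of $k$, the mean square of this change over the star is at most $\epsilon$, with probability $1-o(1)$. So freezing causes a negligible error in two situations.

**(F1)** The coefficient multiplies two factors $\Delta m_j,\Delta m_l$ with $j\ne l$, or multiplies $\Delta m_j$ and a factor bounded by $C\sqrt d$. The product of the factors has mean square at most $Cd^2$. By Cauchy–Schwarz, all inputs may be frozen.

**(F2)** The coefficient multiplies a quadratic expression in one $\Delta m_i$. All inputs other than that at site $i$ may be frozen, since the bound on the error is independent of this site.

After freezing, the coefficients are continuous in the types. By Proposition 3, averages over the types of frozen sites may be taken with respect to $\pi$.

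### B.3 Coherent fluctuations

For continuous $g:\Omega\times\Sigma\to\mathbb R^\Omega$, put $X_g(u)=\operatorname{av}\,g(\zeta_i)\cdot m_i(u)$.

**Lemma.** *For every such $g$, the quantity $\mathbb E(\Delta X_g)^2$ is negligible.*

*Proof.* The functions with this property form a linear space $\mathcal R$. It contains every $g$ whose coordinates are all equal. Since $\mathbb E(\Delta X_g)^2\le\|g\|^2_{L^2(\pi)}D+o(1)$, it is enough to show that $\mathcal R$ is dense in $L^2(\pi)$.

*An invariance.* Let $\phi$ be a bounded function of the labels and types of a star, continuous in the types. Suppose that it has mean zero when the types are distributed according to $\pi$. Let $\Psi_N=\mathbb E_uX_g(u)$ in the system of size $N$. We claim that
$$\mathbb E[\phi\,(\Psi_{N+1}-\Psi_N)]\to0. \tag{14}$$

The conditional mean of $\phi$ given the old system tends to zero, so $\mathbb E[\phi\Psi_N]\to0$. In the larger system, let $\phi_i$ be $\phi$ evaluated on the star of site $i$, with types computed after deleting $i$. Exchangeability gives $\mathbb E[\phi\Psi_{N+1}]=\mathbb E[\Psi_{N+1}\operatorname{av}\phi_i]$.

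By the last remark of A.2, the types in $\phi_1$ and $\phi_2$ may be computed after deleting both sites. The two stars are then asymptotically independent, with types distributed according to $\pi$. Thus $\mathbb E\phi_1\phi_2\to0$, so $\operatorname{av}\phi_i\to0$ in $L^2$. This proves (14).

By B.2, and since the old types change by $o(1)$, equation (14) reads
$$\mathbb E\Big[\phi\;\Delta X_g\,\frac{\Delta[z]}{[\bar z]}\Big]\to0. \tag{15}$$

*Choice of $\phi$.* Let $\kappa=\rho\otimes\pi^{\otimes(p-1)}$. Take a function $t(y,\zeta_2,\dots,\zeta_p)$ that is a finite sum of products of bounded functions of $y$ and continuous functions of the types. Put
$$a_x=\int t\,\psi_y(x,\eta_2,\dots,\eta_p)\,d\kappa .$$
Let $c$ be the vector (4) for the empty star at $\theta_0$ and $n=P$. Let $z^0$ be the fully frozen value of $z$.

Fix $k\ge1$. Choose $\phi$ so that $\phi$ times the limiting law of the star equals $[z^0]\,t^{\otimes k}\kappa^{\otimes k}$ on stars with $k$ clauses. Let it vanish on the other non-empty stars, and choose its value on the empty star to make its mean zero.

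Expand $\Delta[z]$ in (15) and apply (F1). We find that $\mathbb E[\Delta X_g\Delta X_{g_*}]$ is negligible, where the continuous function $g_*$ is determined by
$$\int g_*\cdot\xi\,d\pi=[c]\;\partial_\xi\sum_x\hat c(x)\,a_x^k .$$
Here $\partial_\xi$ is the derivative at $s=0$ when each input $\eta$ is replaced by $\eta+s\xi(\zeta)$, and $n$ by $P+s\int\xi\,d\pi$, with $t$ and $\kappa$ held fixed. The empty star supplies the normalization of $c$. The function $g_*$ depends on neither $g$ nor $\theta$. Taking $g=g_*$ shows that $g_*\in\mathcal R$.

*Density.* Let $\xi\in L^2(\pi)$ be orthogonal to $\mathcal R$. Then $[\xi]=0$ almost everywhere. Since $k$ is arbitrary, every polynomial $q$ satisfies
$$\sum_x\big(q(a_x)\,\partial_\xi\hat c(x)+\hat c(x)\,q'(a_x)\,\partial_\xi a_x\big)=0 .$$
By (A1), the numbers $a_x$ are distinct for all $t$ outside finitely many hyperplanes. For these $t$, Hermite interpolation gives $\partial_\xi a_x=0$. By linearity this holds for all $t$.

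Let $r_j$ be $\psi_y(\eta_1,\dots,\eta_p)$ with $\eta_j$ replaced by $\xi(\zeta_j)$. Multiplying the last conclusion by $\eta_1(x)$ and summing over $x$ gives $\sum_{j\ne1}r_j=0$ almost everywhere. By permutation invariance, $\sum_{j\ne l}r_j=0$ for every $l$. Hence all $r_j$ vanish, and (11) gives $\xi=0$. ∎

### B.4 A contracting functional

A *survey* $\mathbf m$ is a finite family $m(u)\in\Sigma$ with probability weights. Write $\bar m$ for its mean. A positive matrix $M$ acts on surveys by replacing $m(u)$ with $\widehat{Mm(u)}$, and multiplying the weight of $u$ by $[Mm(u)]/[M\bar m]$. This action respects matrix products. Define
$$\Phi_0(x,\mathbf m)=\mathbb E_{u,u'}\|\Delta m\|^2,\qquad \mathcal L\Phi(x,\mathbf m)=\int\sum_{x_0}M(x_0,x)\,\Phi(x_0,M\mathbf m)\,\Lambda_1(dM).$$

We have the identity
$$\widehat{Mm}-\widehat{Mm'}=\frac{M-\widehat{Mm'}\,\mathbf 1^{\mathsf T}M}{[Mm]}\,(m-m'). \tag{16}$$
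When the column sums of $M$ are within a factor $B^2$ of one another, the matrix on the right has norm at most $C\operatorname{osc}M$. The reweighting factors are at most $B^2$. So, for $k\ge1$, the functional $\mathcal L^k\Phi_0$ is the mean of a quadratic form in $\Delta m$, with a continuous kernel of norm at most $C\chi_k$.

By Proposition 3, the sum $\Phi=\sum_{k\ge0}\mathcal L^k\Phi_0$ converges. It satisfies
$$\Phi(x,\mathbf m)=\mathbb E_{u,u'}\,\Delta m^{\mathsf T}K(x,m(u),m(u'),\bar m)\,\Delta m,\qquad \Phi-\mathcal L\Phi=\Phi_0, \tag{17}$$
with $K$ continuous on $\Omega\times\Sigma^3$.

In the system of size $N+1$, draw $U$ from all sites, keeping the same law for its length. It avoids the new site with probability $1-o(1)$. By exchangeability, the mean of $\Phi$ at the new site equals its mean at a random old site. We compute both in terms of the surveys $\mathbf m_i$ of the system of size $N$.

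*An old site.* The kernel is multiplied by $w(u)w(u')$, and $\bar m_i$ moves by at most $\mathbb E_u|w(u)-1|$. Freezing the star makes $w=1$. By (F2), the mean is $\mathbb E\operatorname{av}\Phi(\tau_i,\mathbf m_i)$, up to a negligible error.

*The new site.* Expand $\Delta m_*=\sum_jR_j\Delta m_j$, using (16) for $j\ge1$ and integration along a segment for $j=0$. We must average
$$\sum_{j,l}\Delta m_j^{\mathsf T}\big(w(u)w(u')R_j^{\mathsf T}KR_l\big)\Delta m_l .$$
There are three kinds of term.

1. Terms with $j=0$ or $l=0$ are negligible, by the Lemma with constant $g$ and Cauchy–Schwarz.

2. For distinct $j,l\ge1$, freeze all inputs by (F1). The total becomes $\mathbb E\operatorname{av}\Delta m_i^{\mathsf T}H(\zeta_i,\zeta_{i'})\Delta m_{i'}$, for a fixed continuous matrix function $H$. Approximate $H$ uniformly within $\delta$ by a finite sum of products $g(\zeta)g'(\zeta')^{\mathsf T}$. The error is at most $\delta D$, and each product contributes $\mathbb E[\Delta X_g\Delta X_{g'}]$. By the Lemma, and since $\delta$ is arbitrary, the total is negligible.

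3. For $j=l\ge1$, freeze the other inputs by (F2). Apply the Mecke formula to the clause containing input $j$, whose site we call $i$. The rest of the star produces a pair $(x_0,\eta)$ of law $T_{\theta_0}\pi=\pi$. The new survey is $M\mathbf m_i$, with $M$ as in §5. Summing over the other hidden spins gives the weight $M(x_0,\tau_i)\Lambda_1(dM)$. The total is therefore $\mathbb E\operatorname{av}\mathcal L\Phi(\tau_i,\mathbf m_i)$, up to a negligible error.

Equating the two means and using (17), we find that $\mathbb E\operatorname{av}\Phi_0=D$ is negligible. Thus $D\le\epsilon D+o(1)$, and $D\to0$ once $\epsilon<1$. This proves Theorem 1. ∎

## Appendix C. The order parameter and the free energy

### C.1 The linearized cavity map

We use the complex cone of Rugh and Dubois [24]. Let
$$\mathcal D=\{z\in\mathbb C^\Omega:\ [z]=1,\ \operatorname{Re}\big(z(x)\overline{z(x')}\big)>0\ \text{for all }x,x'\}.$$
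This set is bounded, and its closure contains $\Sigma$. In logarithmic coordinates it is a tube with convex base. Multiplication by a positive vector, followed by normalization, preserves $\mathcal D$. Below, products of vectors such as $\eta\varphi$ are coordinatewise.

For $z\in\overline{\mathcal D}$ and a positive vector $s$, we have $\operatorname{Re}(s\cdot z)\ge\min s$. If $A$ has entries in $[1/B,B]$, then $\operatorname{Re}\big((Az)(x)\overline{(Az)(x')}\big)\ge B^{-2}$. So $z\mapsto\widehat{Az}$ maps $\overline{\mathcal D}$ into a fixed compact subset of $\mathcal D$.

Let $\mathcal X$ be the uniform closure, on $\Omega\times\overline{\mathcal D}$, of the functions $f(x,z)$ that are polynomial in $z$. For $M=\operatorname{diag}(\eta)A$ with $\eta>0$, composition with $z\mapsto\widehat{Mz}$ preserves $\mathcal X$. This is because $[Mz]$ stays in a compact subset of the right half-plane, where the reciprocal is a uniform limit of polynomials. The composition operator is compact by Montel's theorem, and norm continuous in $(\eta,A)$ by Cauchy's estimates. Those estimates also bound the derivatives of $f$ in logarithmic coordinates by $C\|f\|$, uniformly at real points.

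Let $\mathcal X_0$ consist of the functions of $x$ alone, and let $\mathcal Y=(\mathcal X/\mathcal X_0)^*$. Differences of laws with first marginal $P$ belong to $\mathcal Y$. Differentiating the Poisson intensity along the segment $\pi_s$ between two such laws gives
$$T_\theta\pi_1-T_\theta\pi_0=\int_0^1L_{\theta,\pi_s}(\pi_1-\pi_0)\,ds. \tag{18}$$
Here $L_{\theta,\pi'}$ is the adjoint of the operator taking $f$ to
$$\tilde\alpha p(p-1)\int\psi_y(x_0,x,x_3,\dots,x_p)\,f\big(x_0,\widehat{\eta\,\tilde Az}\big)\,T_\theta\pi'(dx_0,d\eta)\,d\rho\,d\pi'^{\otimes(p-2)}+z\cdot\nabla_nT_\theta\pi'(f).$$
In this formula $\tilde A=\tilde\psi_y(\cdot,\cdot,m_3,\dots,m_p)$, and $\nabla_n$ acts only on the explicit $n$ in (4).

These operators are compact. The laws $T_\theta\pi'$ are uniformly tight in the interior of $\Sigma$. Hence $L_{\theta,\pi'}\to L:=L_{\theta_0,\pi}$ in norm as $\theta\to\theta_0$ and $\pi'\to\pi$ weakly. We shall show that $1-L$ is invertible.

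### C.2 Perturbations that respect Bayes' rule

For $f\in\mathcal X$, put $F(z)=\sum_xz(x)f(x,z)$. Call $v\in\mathcal Y$ *Bayesian* if $v(f)=v(F)$ for every $f$. Such a $v$ annihilates linear functions of $z$. So the last term in the formula for $L$ drops out, $Lv$ is again Bayesian, and
$$(L^kv)(f)=v\Big(\int[Mz]\,F(\widehat{Mz})\,\Lambda_k(dM)\Big).$$

Let $f$ be a polynomial, and expand $F$ to first order about a normalized column of $M$. After multiplication by $[Mz]$, the first-order polynomial is linear in $z$, so $v$ annihilates it. The remainder is at most $C[M](\operatorname{osc}M)^2$ on $\overline{\mathcal D}$. Hence $|(L^kv)(f)|\le C\chi_k\to0$.

It follows that $L$ has no non-zero Bayesian fixed vector. By compactness, $1-L$ is invertible on the closed subspace of Bayesian vectors. We have not yet used (A3).

### C.3 The response to a mismatch is bounded

For a continuous function $g(\psi)\in\mathbb R^\Omega$, let $O_g$ be the sum of $g(\psi_y)\cdot\sigma_i$ over the one-spin clauses $(y,i)$ of $\mathcal G_\alpha$. Let $\theta_s$ be the decoder with Gibbs measure proportional to $e^{sO_g}\mu$, for small $s>0$.

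Evaluated at $\tau$, the quantity $O_g$ is a sum of $N$ independent compound Poisson variables with bounded jumps. Since $\tau$ is a posterior sample, Jensen's inequality gives, for $|s|,|s'|\le1$,
$$0\le\mathbb E\log\big\langle e^{s(O_g-\mathbb EO_g(\tau))+s'(O_{g'}-\mathbb EO_{g'}(\tau))}\big\rangle_\mu\le C(s^2+s'^2)N .$$
The logarithm is concentrated and is convex in $s'$. Comparing its values at $s'=0,\pm s$, we obtain with high probability
$$|\langle O_{g'}\rangle_{\theta_s}-\mathbb EO_{g'}(\tau)|\le CsN .$$

By Theorem 1, adding a random clause changes the decoder's mean at a random site by $o(1)$. So (6) gives
$$\frac{\langle O_{g'}\rangle_{\theta_s}}N=\pi_N^{\theta_s}(f_{g'})+O(s)+o(1),\qquad f_{g'}(x,z)=\alpha\int\psi_y(x)\,\frac{z\cdot(\psi_y\,g'(\psi_y))}{z\cdot\psi_y}\,d\rho_1 .$$
Also $\mathbb EO_{g'}(\tau)=N\pi(f_{g'})$.

Take a realization of a subsequential limit in law of $\pi_N^{\theta_s}$. It is a fixed point $\pi+v_s$ of $T_{\theta_s}$. It satisfies $v_s(f_{g'})=O(s)$ for each $g'$ in a countable dense family. By Proposition 2, $v_s\to0$ weakly as $s\to0$. Equation (18) gives
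$$(1-L)v_s=s\,S_g+o(s+\|v_s\|),\qquad S_g=\partial_sT_{\theta_s}\pi\big|_{s=0}. \tag{19}$$

We claim that $\|v_s\|=O(s)$. Otherwise, by compactness of $L$, a subsequence of $v_s/\|v_s\|$ converges in norm to some $v\ne0$, with $Lv=v$ and $v(f_{g'})=0$ for all $g'$. Then
$$v\big(\varphi(x)\,z/(z\cdot\varphi)\big)=0$$
for $\varphi=\psi_y$ and $\rho_1$-almost every $y$. By (A3), homogeneity and analyticity, this holds for every positive $\varphi$.

Put $\varphi=\mathbf 1+a$ and expand in $a$. We obtain $v(z)=0$ and, for all $k\ge0$ and all vectors $a,a'$,
$$v\big(((x-z)\cdot a)\,(z\cdot a)^k\,(z\cdot a')\big)=0. \tag{20}$$
Set $a'=a$, differentiate in the direction $a'$, and use (20) again. This gives
$$v\big(((x-z)\cdot a')\,(z\cdot a)^{k+1}\big)=0 .$$
Also $v(x-z)=0$. Thus $v$ annihilates $x-z$ times any polynomial in $z$, which means that $v$ is Bayesian. This contradicts C.2 and proves the claim.

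### C.4 Proof of Theorem 2

Suppose that $f\in\mathcal X$ is annihilated by the range of $1-L$. By the Fredholm alternative, invertibility of $1-L$ follows if we show that $f\in\mathcal X_0$. For positive $\varphi$, put
$$E(x,\varphi)=\int f(x,\widehat{\eta\varphi})\,\pi(d\eta\mid x),\qquad H(\varphi)=\sum_xP(x)\varphi(x)E(x,\varphi)=\int[\eta\varphi]\,F(\widehat{\eta\varphi})\,d\bar\pi .$$

By (19) and the bound $\|v_s\|=O(s)$, we have $S_g(f)=0$ for every $g$. By the Mecke formula, this says that
$$\sum_xP(x)\varphi(x)\nabla_\varphi E(x,\varphi)=0 \tag{21}$$
for $\varphi=\psi_y$ and $\rho_1$-almost every $y$. By (A3), homogeneity and analyticity, (21) holds for all positive $\varphi$.

As a functional of $f$, the expression $H(\varphi)-\nabla H(\mathbf 1)\cdot\varphi$ depends only on $F$ and vanishes on $\mathcal X_0$. It is therefore Bayesian, and lies in the range of $1-L$ by C.2. So $H$ is linear for our $f$.

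By (21), $\partial H/\partial\varphi(x)=P(x)E(x,\varphi)$. Hence $E$ does not depend on $\varphi$. The formula in C.1 now shows that the image of $f$ under the pre-adjoint of $L$ is independent of $z$, first for real $z$ and then on $\mathcal D$ by analyticity. This image equals $f$ modulo $\mathcal X_0$, so $f\in\mathcal X_0$.

*(a)* By (18) and norm continuity, $T_\theta$ has at most one fixed point in a small convex weak neighbourhood $\mathcal U$ of $\pi$, for all $\theta$ near $\theta_0$. Reduce $\varepsilon$ if necessary. By Theorem 1 and Proposition 2, every limit in law of $\pi_N^\theta$ is supported on fixed points in $\mathcal U$. This proves existence and convergence.

*(b)* Differentiating the Poisson intensity and using the Mecke formula gives
$$\frac{d}{dt}\frac{\mathbb E\log Z_N(\theta_t)}N=\mathbb E\operatorname{av}\psi_a(\tau)\Big(\dot\alpha_t\log\langle\psi_a^t\rangle+\alpha_t\frac{\langle\dot\psi_a^t\rangle}{\langle\psi_a^t\rangle}\Big)-\mathbb E\big\langle(\tilde V-V)(n(\sigma))\big\rangle .$$
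Theorem 1, part (a) and dominated convergence give the stated limit.

*(c)* We use the scheme of Aizenman, Sims and Starr [25]. Start from $N$ sites with clause intensity $\tilde\alpha(N+1)^{1-p}\psi_a(\tau)\rho(dy)$ per tuple. This system is $o(1)$ in total variation from that of size $N$, so Theorem 1 and part (a) apply to it.

Adding one site with its clauses gives the system of size $N+1$. Adding clauses with intensity $(\tilde\alpha(p-1)+o(1))\psi_a(\tau)\operatorname{av}(da)$ gives the system of size $N$. Both changes in $\log Z$ are bounded by a constant times one plus a Poisson variable. By A.1,
$$\mathbb E\log Z_{N+1}(\theta)-\mathbb E\log Z_N(\theta)\to\mathcal B(\theta,\pi^\theta).$$
Averaging over $N$ completes the proof. ∎

### C.5 Proof of Proposition 1

The functions $f_N'(\alpha)$ are bounded and non-decreasing. So are the functions $\alpha\mapsto\mathbb E\,\phi(\eta_1)$ for continuous convex $\phi$. Countably many such $\phi$ determine the law of $\eta_1$, and hence that of $(\tau_1,\eta_1)$. Helly's theorem gives a subsequence along which all these functions converge pointwise. The limit of $f_N'$ is monotone, so it is differentiable almost everywhere, and (5) holds at those points.

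Suppose now that $f_N$ converges along all $N$. By convexity, (5) holds with $\mathcal N=\mathbb N$ for almost every $\alpha$. Fix such an $\alpha$. By A.2, the laws of $(\tau_1,\eta_1)$ at consecutive sizes differ by $o(1)$, so their set of limit points is connected.

Each limit point is a fixed point of $T_{\theta_0}$, and the difference of any two is Bayesian. By (18) and C.2, applied along the corresponding subsequence, each limit point is isolated in this set. So there is only one, and $\alpha$ is regular. ∎

## References

[1] N. Sourlas, Nature **339** (1989) 693.

[2] A. Decelle, F. Krzakala, C. Moore and L. Zdeborová, Phys. Rev. E **84** (2011) 066106.

[3] H. Nishimori, Prog. Theor. Phys. **66** (1981) 1169.

[4] P. Gillin, H. Nishimori and D. Sherrington, *Multispin Ising spin glasses with ferromagnetic interactions*, arXiv:cond-mat/0103292.

[5] A. Montanari, Eur. Trans. Telecommun. **19** (2008) 385.

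[6] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, *Information-theoretic thresholds from the cavity method*, arXiv:1611.00814.

[7] J. Barbier and D. Panchenko, *Strong replica symmetry in high-dimensional optimal Bayesian inference*, arXiv:2005.03115.

[8] L. Zdeborová and F. Krzakala, *Statistical physics of inference: thresholds and algorithms*, arXiv:1511.02476.

[9] J. Barbier, W.-K. Chen, D. Panchenko and M. Sáenz, *Performance of Bayesian linear regression in a model with mismatch*, arXiv:2107.06936.

[10] F. Camilli, P. Contucci and E. Mingione, SciPost Phys. **12** (2022) 125.

[11] A. Guionnet, J. Ko, F. Krzakala and L. Zdeborová, *Estimating rank-one matrices with mismatched prior and noise: universality and large deviations*, arXiv:2306.09283.

[12] P. Lopatto, *Replica symmetry up to the de Almeida–Thouless line in the Sherrington–Kirkpatrick model*, arXiv:2604.11921.

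[13] Y. R. Pei, *Vertical and reentrant ferromagnetic boundaries below the Nishimori point*, arXiv:2609.37479.

[14] M. Talagrand, *Mean Field Models for Spin Glasses*, Vols. I and II, Springer (2011).

[15] A. Coja-Oghlan and W. Perkins, *Belief Propagation on replica symmetric random factor graph models*, arXiv:1603.08191.

[16] OpenAI, *The Mézard–Parisi formula for diluted spin glasses*, preprint (2026), github.com/openai/math.

[17] H.-B. Chen and V. Issa, *Differentiability and overlap concentration in optimal Bayesian inference*, arXiv:2501.08786.

[18] A. El Alaoui, F. Krzakala and M. I. Jordan, Ann. Statist. **48** (2020) 863.

[19] S. Janson and E. Mossel, Ann. Probab. **32** (2004) 2630.

[20] M. Aizenman and P. Contucci, J. Stat. Phys. **92** (1998) 765.

[21] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press (2017).

[22] A. R. Barron, *Logically Smooth Density Estimation*, PhD thesis, Stanford University (1985).

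[23] P. Raghavendra and N. Tan, Proc. SODA (2012) 373.

[24] H. H. Rugh, Ann. of Math. **171** (2010) 1707; L. Dubois, J. London Math. Soc. **79** (2009) 719.

[25] M. Aizenman, R. Sims and S. L. Starr, Phys. Rev. B **68** (2003) 214403.
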